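# Sequential testing of many Lévy streams: the optimal observation time and a phase transition at jump index 3/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $K$ independent streams, each following one of two known Lévy laws with a known prior probability. The streams are stopped together, and the average error probability must not exceed $\alpha$. We assume that $\alpha$ lies below a constant of the model, and that the log-likelihood ratio satisfies a smoothing condition, which excludes compound Poisson log-likelihood ratios. For every $K$ we determine, up to constant factors, the expected time that the optimal sequential test saves over the fixed-sample test. Its order depends on $K$ and $\alpha$ only through $N=K\alpha$, and is given by one integral of the symbol of the infinitesimal generator.

For a test of large against small jumps, with a pure-jump log-likelihood ratio and a Lévy density asymptotic to $bx^{-1-\beta}$ at zero, there is a phase transition. As $N\to\infty$, the saving has order $1/N$ for $\beta<3/2$, order $(\log N)/N$ for $\beta=3/2$, and order $N^{-2\beta/(4\beta-3)}$ for $\beta>3/2$. We identify the leading constants, the last one through an optimal stopping problem, and construct tests that attain them. Two stages of sampling suffice when $\beta\le 3/2$. No bounded number of stages suffices when $\beta>3/2$.

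**JEL classification:** C12, C44, C61.

## 1. Introduction

A sequential test lets the data decide when observation should end. For two simple hypotheses on one stream of independent, identically distributed observations, the best such test is the sequential probability ratio test (see [16]). Its advantage over a test of fixed duration is substantial, and is studied for a Brownian stream in [7]. When several streams must be stopped at a common time, the optimal test solves a free-boundary problem with one dimension per stream. Structural properties of this problem for Brownian streams are obtained in [8].

Sharper information is available for a fixed number of streams and vanishing error probabilities. In [11], tests of finitely many hypotheses are constructed that are optimal up to $o(1)$. In [15], first-order optimal rules are obtained under generalized error rates and are compared with fixed-sample rules. In [10], second-order optimality and a second-order expansion of the minimal expected sample size are established. The opposite regime is considered in [13], where the error rates are fixed and the number of streams grows. The stopping time of the discrete-time rule proposed there converges to a constant.

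In [5], four hypotheses on two Brownian streams are tested, with the aim of *optimality of order 3*, meaning an excess expected time of $o(1)$. Roberts and SenGupta [12] carry this question to Lévy streams. They introduce a test of a Lévy measure $\nu(dx)$ against $(1+ax)\nu(dx)$, and use the infinitesimal generator of the log-likelihood ratio to study the error probabilities of a rectangular rule. Their work leaves open how short the observation time can be, and how it depends on the jumps.

We answer these questions for any number $K$ of independent streams, under the smoothing condition (A) below and a sufficiently small bound $\alpha$ on the average error probability. There are three main results.

1. Theorem 3.2 gives the order of the optimal saving over the fixed-sample test, uniformly in $K$ and $\alpha$.
2. Theorem 4.4 gives the saving up to a factor $1+o(1)$ as $K\alpha\to\infty$, together with tests that attain it. It requires the symbol of the generator either to satisfy an integrability condition or to grow like a power $\beta\in[3/2,2]$.
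3. Theorem 4.5 shows, in the same setting, that one interim look attains the full saving in the integrable case and for $\beta=3/2$. For $\beta>3/2$, no bounded number of looks does.

The index $3/2$ has a simple heuristic explanation. The posterior error probability of a stream has a corner where the two hypotheses are equally likely. A generator of order $\beta>1$ turns this corner into a singularity $|x|^{1-\beta}$, which is square integrable precisely when $\beta<3/2$. Below this index, the rate at which errors are being removed is an ordinary average over the streams, and it can be measured once. Above it, the fluctuations of this rate come from nearly undecided streams, and they change too quickly for one measurement.

The proofs use exponential tilting [6], Kac's moment formula, Kolmogorov's chaining and Lindeberg's method. Balancing a Gaussian fluctuation against a parabola is familiar from cube-root asymptotics [9]. Fractional Brownian motion is known to arise from occupation times of particle systems [3], and its representation by Ornstein–Uhlenbeck processes is adapted from [4].

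Section 2 sets up the problem and proves estimates for one stream. Section 3 gives the order of the saving, and Section 4 gives the constants and the optimal rules. Section 5 applies the results to the hypotheses of [12], and Section 6 concludes.

## 2. Many-Stream Generalization

Let $P_0\ne P_1$ be laws of Lévy processes that are equivalent on every finite time interval. The log-likelihood ratio $u_t=\log(dP_1/dP_0)|_{[0,t]}$ is a Lévy process under both laws (see [14, Section 33]).

The states $\theta_1,\dots,\theta_K\in\{0,1\}$ are independent, with $P(\theta_k=1)=p\in(0,1)$. Given the states, the streams are independent and stream $k$ has law $P_{\theta_k}$. Let $(\mathcal F_t)$ be the usual augmentation of the filtration generated by all streams and by independent randomization available at time $0$. A rule consists of a stopping time $\tau$ with $E\tau<\infty$ and $\mathcal F_\tau$-measurable decisions $\delta_k$. It is *feasible* if
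$$\frac1K\sum_{k=1}^KP(\delta_k\ne\theta_k)\le\alpha .$$

The posterior log-odds $X^k_t=x_0+u^k_t$, where $x_0=\log(p/(1-p))$, are independent copies of a Markov process $X$. We write $Q_t$ for its semigroup and $\mathcal L$ for its generator. For given $\tau$, the best decisions are $\delta_k=\mathbf 1\{X^k_\tau>0\}$, and the expected number of errors is
$$\mathcal E(\tau)=E\sum_kg(X^k_\tau),\qquad g(x)=\frac1{1+e^{|x|}} .$$
Thus feasibility means $\mathcal E(\tau)\le N:=K\alpha$.

Put $m(t)=Eg(X_t)$. The shortest feasible deterministic time is $t_\alpha=\min\{t:m(t)\le\alpha\}$. Our object is the *saving*
$$S(K,\alpha)=t_\alpha-\inf\{E\tau:\mathcal E(\tau)\le N\}.$$

The function $r\mapsto\log E_0e^{ru_1}$ is strictly convex on $[0,1]$ and vanishes at both ends. Let its minimum be $-I$, attained at $s\in(0,1)$. Under the law $\tilde P$ with density $e^{su_t+It}$ relative to $P_0$, the process $u$ is a centered Lévy process with finite variance $v=\tilde Eu_1^2>0$. Write
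$$\tilde Ee^{i\xi u_t}=e^{-t\psi(\xi)},\qquad\Psi=I+\psi ,$$
so that $|\psi(\xi)|\le v\xi^2/2$. We assume throughout that
$$\liminf_{\xi\to\infty}\frac{\operatorname{Re}\psi(\xi)}{\log\xi}>0.\tag{A}$$
This holds if $u$ has a Gaussian component, or if its Lévy measure dominates a positive multiple of $dx/|x|$ near zero on at least one side. Positive constants $c,C$, and those implicit in $\asymp$, depend only on $P_0,P_1,p$ unless otherwise indicated.

Let $\omega(x)=e^{-sx}+e^{(1-s)x}\ge1$ and $\phi=\omega g=e^{-sx}\min(1,e^x)$. For every prior, the law of one stream has density $e^{-It}\omega(X_t)/\omega(x_0)$ relative to $\tilde P$. Hence
$$\omega(x)Q_tF(x)=e^{-It}\tilde E(\omega F)(x+u_t),\qquad\widehat{\omega Q_tF}=e^{-t\Psi}\,\widehat{\omega F},\tag{2.1}$$
where $\hat F(\xi)=\int e^{-i\xi x}F(x)\,dx$. So $-\Psi$ is the symbol of $\mathcal L$ after conjugation by $\omega$. Also,
$$\hat\phi(\xi)=\frac1{(s+i\xi)(1-s-i\xi)} .$$

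The saving will be described by
$$\Lambda(h)=\int_{\mathbb R}\min\big(|\psi(\xi)|,1/h\big)^2\,\frac{d\xi}{\xi^4},\qquad h>0 .$$
This function is finite, positive, continuous and nonincreasing. Let $h_N$ be the unique solution of
$$Nh_N^2=\Lambda(h_N).\tag{2.2}$$

**Lemma 2.1.** *For $0<y\le1$ we have $\Lambda(yh)\le2y^{-1/2}\Lambda(h)$. For $h\le1$,*
$$\int\min(|\Psi|,1/h)^2|\hat\phi|^2\,d\xi\asymp\int|\Psi|\min(|\Psi|,1/h)|\hat\phi|^2\,d\xi\asymp\Lambda(h).$$

*Proof.* The square root of the modulus of a Lévy exponent is subadditive (see [2]), so $|\psi(2\xi)|\le4|\psi(\xi)|$. Substituting $2\xi$ for $\xi$ gives $\Lambda(h/4)\le2\Lambda(h)$, and the first claim follows.

For $z\ge0$ we have $z\min(z,1/h)\le\sum_{j\ge0}4^{1-j}\min(z,4^j/h)^2$. Therefore
$$\Lambda(h)\le\int|\psi|\min(|\psi|,1/h)\,\xi^{-4}d\xi\le\sum_{j\ge0}4^{1-j}\Lambda(4^{-j}h)\le8\Lambda(h).$$
The zeros of $\operatorname{Re}\psi$ form a group, which is trivial by (A). Hence $|\Psi|\asymp|\psi|$ and $|\hat\phi|^2\asymp\xi^{-4}$ on $|\xi|\ge1$. The range $|\xi|\le1$ contributes an amount of order one to each integral. ∎

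**Lemma 2.2.** *There is $\bar t$ such that, for $t\ge\bar t$, the variable $X_t$ has a density $q_t=m(t)\,\omega\,\varrho_t$, where $\varrho$, $\partial_t\varrho$ and $\partial_x\varrho$ are uniformly bounded. As $t\to\infty$, we have $\varrho_t\to s(1-s)$ locally uniformly and $m^{(j)}(t)/m(t)\to(-I)^j$ for $j=1,2,3$.*

*Proof.* By (A), the behavior of $\psi$ at zero, and the absence of other zeros, $\operatorname{Re}\psi\ge c\log(1+\xi^2)$. By Fourier inversion, $u_t$ has a $\tilde P$-density $\tilde q_t$ for large $t$, and
$$|\partial_t^j\partial_x^l\tilde q_t|\le Ct^{-1/2-j-l/2},\qquad j\le3,\ l\le1.$$
Dominated convergence in the inversion formula gives $\sqrt{2\pi vt}\,\tilde q_t\to1$ locally uniformly. By the change of measure,
$$q_t(x)=\frac{e^{-It}\omega(x)\tilde q_t(x-x_0)}{\omega(x_0)},\qquad m(t)=\frac{e^{-It}}{\omega(x_0)}\int\phi(x)\tilde q_t(x-x_0)\,dx .$$
Since $\int\phi=1/(s(1-s))$, all the claims follow. ∎

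We take $\bar t$ so large that $(-1)^jm^{(j)}\asymp m$ for $j\le3$ and $\varrho_t(0)\ge c$ on $[\bar t,\infty)$. Then $m(t+1)\asymp m(t)$ and $m(t+r)\le Ce^{-cr}m(t)$ for all $t,r\ge0$.

The process $g(X_t)$ is a concave function of the posterior martingale, so it is a supermartingale. Consequently
$$F_h=g-Q_hg$$
is nonnegative and nondecreasing in $h$. It is the expected reduction in error from observing for a further time $h$.

**Lemma 2.3.** *After enlarging $\bar t$, the following hold for $0<h\le1$.*

*(a) $F_h\le C\sqrt h$ and $\int(\omega F_h)^2\asymp h^2\Lambda(h)$.*

*(b) $\int_{|x|>\eta}(\omega F_h)^2\le C_\eta h^2$ for each $\eta>0$.*

*(c) $\operatorname{Var}F_h(X_t)\asymp m(t)h^2\Lambda(h)$ for $t\ge\bar t$.*

*Proof.* (a) The function $\phi$ is bounded and Lipschitz, so (2.1) gives $F_h\le Ih+\sqrt{vh}$. The Fourier transform of $\omega F_h$ is $(1-e^{-h\Psi})\hat\phi$. The upper bound on its norm follows from Lemma 2.1.

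For the lower bound, monotonicity gives $F_h\ge h^{-1}\int_0^hF_r\,dr\ge0$. After multiplication by $\omega$, this average has transform $\big(1-(1-e^{-z})/z\big)\hat\phi$, with $z=h\Psi$. On $\operatorname{Re}z\ge0$ the first factor has modulus at least $c\min(1,|z|)$. Lemma 2.1 applies again.

(b) With a smooth cutoff, write $\phi=\phi_0+\phi_1$, where $\phi_0$ is supported in $[-\eta/2,\eta/2]$ and $\phi_1$ has two derivatives in $L^2$. Since $|1-e^{-h\Psi}|\le Ch(1+\xi^2)$, the contribution of $\phi_1$ has $L^2$ norm at most $C_\eta h$. On $|x|>\eta$, the contribution of $\phi_0$ has norm at most $\|\phi_0\|_2\tilde P(|u_h|>\eta/2)\le C_\eta h$.

(c) The upper bound follows from (a) and $q_t\le Cm(t)\omega^2$.

As $h\to0$, the functions $\omega F_h/h$ converge to the distribution with transform $\Psi\hat\phi\ne0$. Testing against a compactly supported function gives $r_0$ such that $\int_{-r_0}^{r_0}(\omega F_h)^2\ge ch^2$ for small $h$. By monotonicity this holds for all $h\le1$. By (a) and (b), the same integral is at least $ch^2\Lambda(h)-Ch^2$. Together the two bounds show that it is at least $ch^2\Lambda(h)$.

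Lemma 2.2 now gives $EF_h(X_t)^2\ge cm(t)h^2\Lambda(h)$ for large $t$. Finally, $EF_h(X_t)=m(t)-m(t+h)\le Chm(t)$, and $m(t)\to0$. ∎

Put $m_1=-m'(t_\alpha)$ and $m_2=m''(t_\alpha)$. We fix $\alpha_0>0$ so small that, for $\alpha\le\alpha_0$,
$$t_\alpha\ge\bar t+1,\qquad\alpha+m_1t_\alpha\le m(\bar t)/2.\tag{2.3}$$
From now on $\alpha\le\alpha_0$, so $m_1\asymp m_2\asymp\alpha$. The constant $\alpha_0$ does not depend on $K$.

## 3. Infinitesimal Generator and Bounds for the Saving

Because of its corner, $g$ need not lie in the domain of $\mathcal L$. We therefore use $g_\varepsilon=\varepsilon^{-1}\int_0^\varepsilon Q_rg\,dr$, with $\varepsilon\le1$. It satisfies
$$0\le g-g_\varepsilon\le C\sqrt\varepsilon,\qquad f:=-\mathcal Lg_\varepsilon=F_\varepsilon/\varepsilon\ge0.$$
All estimates below are uniform in $\varepsilon$. Define
$$Z_t=\sum_k\int_{t_\alpha}^t\big(f(X^k_r)-Ef(X_r)\big)dr,\qquad D(t)=K\big(m(t)-\alpha+m_1(t-t_\alpha)\big),$$
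and
$$G(\tau)=Km_1(t_\alpha-E\tau)+N-\mathcal E(\tau).$$
A feasible rule satisfies $Km_1(t_\alpha-E\tau)\le G(\tau)$. Dynkin's formula and $EZ_0=0$ give $\mathcal E(\tau)=KEm(\tau)-EZ_\tau+O(K\sqrt\varepsilon)$. Equivalently,
$$G(\tau)=E[Z_\tau-D(\tau)]+O(K\sqrt\varepsilon).\tag{3.1}$$
Moreover,
$$D(t)\ge\begin{cases}cN(t-t_\alpha)^2,&|t-t_\alpha|\le1,\\ cK\max(m(t),\alpha),&|t-t_\alpha|\ge1.\end{cases}\tag{3.2}$$
For $t\ge\bar t$ this follows from $D(t)=K\int_{t_\alpha}^t(t-r)m''(r)\,dr$. For $t<\bar t$ it follows from (2.3).

**Lemma 3.1.** *(a) Let $a\ge\bar t$, $0<r\le1$ and $\mathcal V=Km(a)r^2\Lambda(r)$. Then*
$$E\sup_{a\le t\le a+r}|Z_t-Z_a|^4\le C(\mathcal V^2+\mathcal V).$$

*(b) Suppose that $h\le1$ and $\lambda\asymp Nh^2\asymp\Lambda(h)$. For $\eta>0$ and $1\le R\le1/h$,*
$$E\sup_{|t-t_\alpha|\ge Rh}\big(|Z_t|-\eta D(t)\big)^+\le\frac{C\lambda}{\eta^3R^2}.$$
*Also, $E\sup_{t\ge0}(|Z_t|-D(t)/2)\le C\lambda$.*

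*Proof.* (a) Let $A=\int_a^{a+r}f(X_t)\,dt$, and put
$$J=\int_0^rQ_tf\,dt=\frac1\varepsilon\int_0^\varepsilon Q_tF_r\,dt\le C\sqrt r.$$
Ordering the integration times and applying the Markov property gives
$$EA^j\le j\|J\|_\infty EA^{j-1},\qquad EA^2\le2\int_a^{a+r}E(fJ)(X_t)\,dt.\tag{3.3}$$
We have $|\widehat{\omega f}|\le|\Psi\hat\phi|$ and $|\widehat{\omega J}|\le2\min(1,r|\Psi|)|\hat\phi|$. Since $q_t\le Cm(a)\omega^2$, Plancherel's identity and Lemma 2.1 give $KEA^2\le C\mathcal V$. By (3.3), also $KEA^4\le C\mathcal V$. Independence of the streams yields
$$E(Z_{a+r}-Z_a)^4\le3(KEA^2)^2+16KEA^4\le C(\mathcal V^2+\mathcal V).$$

By Lemma 2.1, the same bound holds with an extra factor $2^{-3j/2}$ on each of the $2^j$ dyadic subintervals of generation $j$. The largest increment of that generation therefore has $L^4$ norm at most $C2^{-j/8}(\mathcal V^2+\mathcal V)^{1/4}$. Summing over $j$ proves (a).

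(b) We use $(y-d)^+\le y^4/d^3$, and note that $\lambda\ge c$ and $N\ge c$.

Let $r=2^jRh\le1$. On the set $r\le|t-t_\alpha|\le\min(2r,1)$ we have $D\ge cNr^2$. By (a), the supremum of $|Z|$ on this set has fourth moment at most $C(Nr^2\lambda)^2$. The set contributes at most $C\eta^{-3}\lambda(h/r)^2$, and these terms sum to the required bound.

It remains to treat $|t-t_\alpha|\ge1$. The first inequality of (3.3) holds for every $a\ge0$, and gives $E(Z_{a+r}-Z_a)^4\le CK^2r^2$. By chaining, the oscillation of $Z$ on $[0,\bar t]$ has $L^4$ norm at most $C\sqrt K$. Adding the bounds from (a) over successive unit intervals, and using the geometric decay of $m$, we obtain
$$E\sup_{t\ge a}|Z_t|^4\le C(Km(a))^2,\qquad0\le a\le t_\alpha .$$
By (3.2), the times with $2^j\alpha\le\max(m(t),\alpha)<2^{j+1}\alpha$ contribute at most $C\eta^{-3}/(2^jN)$. This suffices, because $1/N\le C\lambda h^2\le C\lambda/R^2$.

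For the last claim, take $R=1$ and $\eta=1/2$, and use (a) on $|t-t_\alpha|\le h$. ∎

**Theorem 3.2.** *Assume (A). For all $K\ge1$ and $0<\alpha\le\alpha_0$, with $N=K\alpha$ and $h_N$ as in (2.2),*
$$c\log(1+h_N^2)\le S(K,\alpha)\le C\log(1+h_N^2).$$

*Proof.* Let $N_1\in(0,1/2)$ be a small constant, chosen in Step 3. For $N\ge N_1$ the number $h_N$ is bounded, so we must prove $S\asymp h_N^2$.

*Step 1: upper bound for $N\ge N_1$.* Apply Lemma 3.1(b) with $h=\min(h_N,1)$, and let $\varepsilon\to0$ in (3.1). Every feasible rule satisfies $Km_1(t_\alpha-E\tau)\le CNh^2$. Hence $S\le Ch_N^2$.

*Step 2: lower bound for $N\ge N_1$.* Let $h=\eta h_N\le1/2$, with $\eta$ small. Put $a=t_\alpha-h^2-h/2$ and
$$Y=\sum_k\big(F_h(X^k_a)-EF_h(X_a)\big),\qquad V=EY^2 .$$
By Lemma 2.3, $V\ge cNh^2\Lambda(h)$ and $EY^4\le3V^2+ChV$. In particular, $V\ge cNh^2$ and $V\ge c(Nh^2/\eta)^2$. Hölder's inequality gives
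$$E|Y|\ge\frac V{\sqrt{3V+Ch}}\ge cNh^2\min(\eta^{-1},h^{-1/2}).$$

At time $a$, continue until $a+h$ with probability $\frac12+\frac14(\operatorname{sgn}Y-E\operatorname{sgn}Y)$, and otherwise stop. This rule has $E\tau=t_\alpha-h^2$ and
$$\mathcal E(\tau)=\frac K2\big(m(a)+m(a+h)\big)-\frac14E|Y|\le N+CNh^2-\frac14E|Y|.$$
It is feasible if $\eta$ is a small enough constant. Thus $S\ge\eta^2h_N^2$.

*Step 3: $N<N_1$.* For $h\ge1$ we have $ch^{-2}\le\Lambda(h)\le C$. Hence $\log(1+h_N^2)\asymp L:=\frac12\log(1/N)$.

If $1/K\le\alpha_0$, relaxing the error bound to $1/K$ gives
$$S(K,\alpha)\le t_\alpha-t_{1/K}+S(K,1/K)\le CL.$$
Otherwise $K$ is bounded, and $S\le t_\alpha\le CL$.

For the lower bound, let $s_0=\min(s,1-s)$ and choose $t'$ with $m(t')=\alpha e^{s_0L/2}$. Since $m(t')\le N^{7/8}$, we have $t'\ge\bar t$ for small $N_1$. Stop at $t'$ if $|X^k_{t'}|>L$ for all $k$, and otherwise stop at $t_{\alpha/2}$.

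By Lemma 2.2, the error probability per stream is at most $Cm(t')e^{-s_0L}+\alpha/2$, and the probability of continuing is at most $CKm(t')e^L$. For small $N_1$ these are at most $\alpha$ and $1/2$, respectively. Finally, $t_\alpha-t'\ge cL$ and $t_{\alpha/2}-t_\alpha\le C$. So $S\ge cL$ for small $N_1$. ∎

**Corollary 3.3.** *Assume (A) and $\alpha\le\alpha_0$.*

*(a) The fixed-sample test has optimality of order 3, that is $S\to0$, if and only if $N\to\infty$.*

*(b) For $N\ge1$ we have $c/N\le S\le CN^{-4/5}$. As $N\to\infty$, the lower order is attained if and only if $\Lambda(0+)<\infty$. The upper order is attained if and only if $u$ has a Gaussian component.*

*Proof.* By (2.2), $h_N\to0$ exactly when $N\to\infty$, and $Nh_N^2\to\Lambda(0+)$. Also $Nh_N^{5/2}=\sqrt{h_N}\,\Lambda(h_N)$, where
$$\sqrt h\,\Lambda(h)=\int\min\big(h|\psi(y/\sqrt h)|,1\big)^2y^{-4}\,dy .$$
This is bounded. Since $\psi(\xi)/\xi^2$ tends to half the Gaussian variance of $u$, its limit as $h\to0$ is positive exactly when that variance is positive. ∎

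**Remark 3.4.** Condition (A) cannot simply be dropped. For two Poisson intensities, $m$ has concave corners at arbitrarily large times. If $t_\alpha$ is such a corner, randomizing between two nearby deterministic times saves a fixed amount for every $K$.

## 4. Optimal Decision Rules

In this section, limits are taken along an arbitrary sequence $(K,\alpha)$ with $\alpha\le\alpha_0$ and $N\to\infty$. The level $\alpha$ may be fixed or may tend to zero. We take $\varepsilon=K^{-4}$, so the remainder in (3.1) tends to zero. There are three cases.

- **(I)** $\Lambda(0+)<\infty$.
- **(II)** $\psi(\xi)\sim\gamma e^{i\vartheta}\xi^{3/2}$ as $\xi\to+\infty$.
- **(III)** $\psi(\xi)\sim\gamma e^{i\vartheta}\xi^\beta$ as $\xi\to+\infty$, with $3/2<\beta\le2$.

Here $\gamma>0$ and $|\vartheta|<\pi/2$. In case (I), $\omega F_r/r$ converges in $L^2(\mathbb R)$ as $r\to0$, and we denote its limit by $-\omega\mathcal Lg$. Put $H=1$ in cases (I) and (II), and $H=3/(2\beta)$ in case (III). With $q=q_{t_\alpha}(0)\asymp\alpha$, define $h$ by
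$$Km_2^2\,h^{4-2H}=\begin{cases}\operatorname{Var}\mathcal Lg(X_{t_\alpha})&\text{in case (I)},\\[3pt] \dfrac{q\gamma^2}{12\pi}\log N&\text{in case (II)},\\[8pt] \dfrac{q\gamma^{2H}\,\Gamma(2-2H)}{4\pi\beta}&\text{in case (III)},\end{cases}\tag{4.1}$$
and put $\lambda=Km_2h^2$.

The variance in (4.1) has order $\alpha$, by Lemma 2.3(c). In the three cases, $\Lambda(h)$ has order $1$, $\log(1/h)$ and $h^{2H-2}$. Therefore $h\to0$ and $\lambda\asymp Nh^2\asymp\Lambda(h)$, so Lemma 3.1(b) applies.

We next define the limiting problem. If $H=1$, let $B_x=x\zeta$ and $\mathcal G_x=\sigma(\zeta)$ for $x\in\mathbb R$, where $\zeta$ is standard normal.

If $H<1$, let $\mathcal W=\mathcal W_1+i\mathcal W_2$, where $\mathcal W_1,\mathcal W_2$ are independent white noises on $\mathbb R\times(0,\infty)$. Let $\mathcal G_x$ be generated by their restrictions to $(-\infty,x]\times(0,\infty)$, and set
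$$B_x=\sqrt{\frac{2\cos\vartheta}{\Gamma(2-2H)}}\ \operatorname{Re}\iint\Big(\int_0^x\mathbf 1_{\{a>r\}}\exp\big(-(a-r)e^{i\vartheta}y\big)\,da\Big)y^{1-H}\,\mathcal W(dr,dy).\tag{4.2}$$
By the white-noise isometry, the increments of $B$ have covariance density $\cos((2-2H)\vartheta)|a-b|^{2H-2}$. So $B$ is a multiple of fractional Brownian motion, and we take it continuous. The same isometry shows that, for every $r$, the forecasts $E[B_{r+x}-B_r\mid\mathcal G_r]$, $x\ge0$, have covariance
$$\mathcal C(x,y)=\int_0^x\!\!\int_0^y\operatorname{Re}\big(ae^{i\vartheta}+be^{-i\vartheta}\big)^{2H-2}\,db\,da .$$
For $H=1$ this covariance is $\mathcal C(x,y)=xy$. Define
$$\kappa=\sup_TE\big[B_T-T^2/2\big],\tag{4.3}$$
where $T$ ranges over real-valued, square-integrable $(\mathcal G_x)$-stopping times.

For $H=1$ we have $\kappa=1/2$. For $H<1$, the constant depends only on $H$ and $\vartheta$. It is finite because $E\sup_x(|B_x|-x^2/2)<\infty$. It is positive because choosing between $T=0$ and $T=1$ gives $E(E[B_1\mid\mathcal G_0]-1/2)^+>0$.

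**Lemma 4.1.** *For fixed $x,y\ge0$ and $t=t_\alpha+O(h)$,*
$$K\lambda^{-2}\operatorname{Cov}\big(F_{xh}(X_t),F_{yh}(X_t)\big)\to\mathcal C(x,y).$$

*Proof.* Errors of size $o(\alpha h^2\Lambda(h))$ in the covariance are negligible. We have $|q_t-q_{t_\alpha}|=O(h\alpha\omega)$ and $EF_{xh}(X_t)=m_1xh+O(\alpha h^2)$. By Lemma 2.3(a), we may therefore take $t=t_\alpha$.

In case (I), $E(F_{xh}/h+x\mathcal Lg)^2(X_{t_\alpha})=o(\alpha)$, and the claim follows from (4.1).

In the other cases $\Lambda(h)\to\infty$, so the product of the means is negligible. By Lemma 2.3(b), only an arbitrarily small neighborhood of zero contributes to the mixed moment. By Lemma 2.2, we may replace $q_{t_\alpha}/\omega^2$ by its value $q/4$ at zero. Plancherel's identity reduces the covariance to
$$\frac q{4\pi}\operatorname{Re}\int_0^\infty(1-e^{-xh\Psi})(1-e^{-yh\overline\Psi})\,|\hat\phi|^2\,d\xi .\tag{4.4}$$
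Bounded frequencies contribute $O(h^2)$ to the integral.

In case (II), frequencies above $\eta h^{-2/3}$ contribute $O_\eta(h^2)$. At large frequencies below that level, the integrand is $xy\gamma^2h^2\xi^{-1}(1+O(\eta)+o(1))$. The integral is therefore asymptotic to $\frac23xy\gamma^2h^2\log(1/h)$. Since $\log(1/h)\sim\frac12\log N$, this agrees with (4.1).

In case (III), substitute $r=\gamma h\xi^\beta$. By dominated convergence, (4.4) divided by $q(\gamma h)^{2H}/(4\pi\beta)$ tends to
$$\operatorname{Re}\int_0^\infty(1-e^{-xre^{i\vartheta}})(1-e^{-yre^{-i\vartheta}})\,r^{-1-2H}dr=\Gamma(2-2H)\,\mathcal C(x,y).$$
The last identity follows by differentiating in $x$ and $y$. ∎

We now restrict the stopping time to a grid. Let $R\ge1$ be a power of two, and put $\Delta=R^{-4}$ and $n=R^5$. For $|i|\le n$, set
$$x_i=i\Delta,\qquad t_i=t_\alpha+(w+x_i)h .$$
The shift $w$ may depend on $(K,\alpha)$ but stays bounded. For $-n\le i\le j<n$, define
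$$M_i^j=\frac1\lambda\sum_k\Big[\big(F_{t_{j+1}-t_i}-F_{t_j-t_i}\big)(X^k_{t_i})-m(t_j)+m(t_{j+1})\Big].$$
This is the centered and scaled forecast, made at time $t_i$, of the number of errors removed during $[t_j,t_{j+1}]$. It is a martingale in $i$. Its Gaussian counterpart is $\bar M_i^j=E[B_{x_{j+1}}-B_{x_j}\mid\mathcal G_{x_i}]$. Write $M_i=(M_i^j)_{j\ge i}$, and similarly $\bar M_i$.

For a stopping index $\sigma\in\{-n,\dots,n\}$, telescoping gives
$$\mathcal E(t_\sigma)=KEm(t_\sigma)-\lambda E\sum_{i<\sigma}M_i^i .\tag{4.5}$$
Define its score by $\Pi(\sigma)=E[\sum_{i<\sigma}M_i^i-x_\sigma^2/2]$. When $w=0$, Taylor's formula gives $G(t_\sigma)=\lambda(\Pi(\sigma)+o(1))$.

The increments of $\bar M$ are independent of the past. Hence (4.3), restricted to the grid, is solved by the Lipschitz functions $V_n=-x_n^2/2$ and
$$W_i(y)=y^i+EV_{i+1}\big((y^j+\bar M_{i+1}^j-\bar M_i^j)_{j>i}\big),\qquad V_i=\max(W_i,-x_i^2/2).$$
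Its value is $\kappa_R=EV_{-n}(\bar M_{-n})\le\kappa$. Moreover $\kappa_R\to\kappa$ as $R\to\infty$. Indeed, any $T$ in (4.3) can be rounded up to the grid and truncated, and the resulting rewards converge and are dominated by $\sup_x(|B_x|-x^2/2)+(|T|+1)^2$.

**Lemma 4.2.** *For fixed $R$, we have $\Pi(\sigma)\le\kappa_R+o(1)$ uniformly in $\sigma$. Equality holds for*
$$\sigma=\min\{i<n:W_i(M_i')+hU_i\le-x_i^2/2\}\wedge n,\tag{4.6}$$
*where the $U_i$ are independent uniform variables on $[0,1]$ drawn at time $0$, and the $M_i'$ are any adapted vectors with $E|M_i'-M_i|\to0$.*

*Proof.* Fix $i<i'$. Put $d=(M_{i'}^j-M_i^j)_{j\ge i'}$, and define $\bar d$ in the same way. We first show that, for every Lipschitz function $V$,
$$E\sup_y\big|E[V(y+d)\mid\mathcal F_{t_i}]-EV(y+\bar d)\big|\to0.\tag{4.7}$$
By Lemma 4.1 and the orthogonality of martingale increments, $\operatorname{Cov}d\to\operatorname{Cov}\bar d$. Given $\mathcal F_{t_i}$, the vector $d$ is a sum of $K$ independent centered vectors, each bounded by $C_R\sqrt h$. Its conditional covariance is a sum of independent matrices, with total variance $O(h)$. So it converges in $L^2$ to $\operatorname{Cov}\bar d$. The sum of the third absolute moments is $O(\sqrt h)$.

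Lindeberg's replacement argument now proves (4.7) when $V$ has bounded second and third derivatives. A Lipschitz function is a uniform limit of such functions, so (4.7) follows. The same argument gives $EV(M_{-n})\to EV(\bar M_{-n})$.

By (4.7), $M_i^i+E[V_{i+1}(M_{i+1})\mid\mathcal F_{t_i}]-W_i(M_i)\to0$ in $L^1$. Telescoping gives, uniformly in $\sigma$,
$$\Pi(\sigma)=\kappa_R-E\sum_{i<\sigma}(V_i-W_i)(M_i)-E\big[V_\sigma(M_\sigma)+x_\sigma^2/2\big]+o(1).$$
Both subtracted terms are nonnegative. For the rule (4.6), they are at most $C_R\sum_i(E|M_i'-M_i|+h)$, which tends to zero. ∎

For a stopping time $\tau$, let $[\tau]$ be the first index with $t_i\ge\tau$ on the grid with $w=0$. If there is none, let $[\tau]=n$.

**Lemma 4.3.** *If $G(\tau)\ge0$ along the sequence, then $(\tau-t_\alpha)/h$ is tight, and*
$$\limsup\big(G(\tau)/\lambda-\Pi([\tau])\big)\le CR^{-1/4}.$$

*Proof.* By (3.1) and Lemma 3.1(b), $ED(\tau)\le C\lambda$. Tightness follows from (3.2).

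Let $\Omega$ be the largest oscillation of $Z$ on a grid cell. On each cell, $\mathcal V\le C\Delta^{3/2}\lambda^2$ by Lemma 2.1. Lemma 3.1(a) gives
$$E\Omega\le C\lambda(n\Delta^{3/2})^{1/4}=C\lambda R^{-1/4}.\tag{4.8}$$
Let $\Upsilon$ be the first supremum in Lemma 3.1(b), with $\eta=R^{-1/2}$, so that $E\Upsilon\le C\lambda R^{-1/2}$. Considering separately the times inside and outside $[t_{-n},t_n]$, we have
$$|Z_\tau-Z_{t_{[\tau]}}|\le\Omega+2\Upsilon+\eta\big(D(\tau)+D(t_{[\tau]})\big).$$
Eventually we also have $D(t_{[\tau]})\le D(\tau)+CR\Delta\lambda$. Inside the window this follows from $|D'|\le CNRh$. Outside it, it follows from (3.2) and the convexity of $D$ on $[\bar t,\infty)$. Taking expectations and using (3.1) proves the lemma. ∎

**Theorem 4.4.** *Assume (A) and one of (I), (II), (III). If $\alpha\le\alpha_0$ and $K\alpha\to\infty$, then*
$$\inf\{E\tau:\tau\text{ feasible}\}=t_\alpha-(\kappa+o(1))\frac{m_2}{m_1}h^2,$$
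*where $h$ is given by (4.1) and $\kappa$ by (4.3). The expansion is attained by rules of the form (4.6), with a suitable shift $w$ and with $R$ increasing slowly.*

*Proof.* Consider feasible rules with $E\tau\le t_\alpha$. By Lemmas 4.2 and 4.3,
$$Km_1(t_\alpha-E\tau)\le G(\tau)\le\lambda\big(\kappa+CR^{-1/4}+o(1)\big).$$
Letting $R\to\infty$ gives the upper bound on the saving.

Conversely, fix $R$ and $0<\kappa'<\kappa_R$, and use (4.6) with $M'=M$. For fixed $(K,\alpha)$, the mean $Et_\sigma$ is continuous in $w$. This is because the $M_i$ are continuous in probability in $w$, and the variables $U_i$ exclude ties. As $w$ runs through $[-R-1,R+1]$, the mean covers $[t_\alpha-h,t_\alpha+h]$. We can therefore choose $w$ so that
$$Et_\sigma=t_\alpha-\kappa'\frac{m_2}{m_1}h^2 .$$
Taylor's formula gives $KEm(t_\sigma)=N+\lambda(\kappa'+\frac12\operatorname{Var}x_\sigma+o(1))$. By (4.5) and Lemma 4.2,
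$$\mathcal E(t_\sigma)\le N+\lambda\big(\kappa'-\Pi(\sigma)+o(1)\big)=N+\lambda\big(\kappa'-\kappa_R+o(1)\big).$$
The rule is eventually feasible. Letting $R\to\infty$ and $\kappa'\uparrow\kappa$ slowly completes the proof. ∎

For given $R$, the functions $W_i$ do not depend on $K$ or $\alpha$. Any fixed fraction below one of the optimal saving is therefore obtained from a dynamic program whose size does not grow with $K$.

A rule has *$r$ stages* if $\tau=\tau_r$, where $0=\tau_0\le\tau_1\le\dots\le\tau_r$ are stopping times and each $\tau_j$ is $\mathcal F_{\tau_{j-1}}$-measurable.

**Theorem 4.5.** *Under the assumptions of Theorem 4.4, the following hold.*

*(a) In cases (I) and (II), there are feasible two-stage rules with $t_\alpha-E\tau\sim S(K,\alpha)$.*

*(b) In case (III), for every fixed $r$, every sequence of feasible $r$-stage rules satisfies*
$$\limsup\frac{t_\alpha-E\tau}{S(K,\alpha)}<1 .$$

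*Proof.* (a) Here $\mathcal C(x,y)=xy$. Lemma 4.1 and the martingale property give $E|M_i^j-M_{-n}^{-n}|^2\to0$. In the proof of Theorem 4.4, we may therefore take every coordinate of $M_i'$ equal to $M_{-n}^{-n}$. The stopping time is then determined at time $t_{-n}$.

(b) Call a sequence of stopping times *efficient* if $(\tau-t_\alpha)/h$ is tight and
$$\liminf_{R\to\infty}\,\liminf\,\Pi([\tau])\ge\kappa .$$
If (b) fails, then $\tau_r$ is efficient along a subsequence, by Theorem 4.4 and Lemma 4.3.

*Claim.* If $\tau$ is efficient and $\mathcal F_{\tau'}$-measurable for a stopping time $\tau'\le\tau$, then $(\tau-\tau')/h\to0$ in probability.

Suppose that the claim holds. Then $[\tau]$ and $[\tau']$ differ by at most one, with probability tending to one. The exceptional event is negligible by Lemma 3.1(a). By (3.1) and (4.8), the two scores differ by at most $CR^{-1/4}+o(1)$. So $\tau'$ is efficient. After $r$ steps, $\tau_0=0$ is efficient, which contradicts tightness.

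To prove the claim, suppose that along a subsequence
$$P\big(\tau-\tau'\ge2yh,\ |\tau-t_\alpha|\le R_0h\big)\ge2p_0>0$$
for some $R_0$ and some dyadic $y\in(0,1]$. For large $R$, write $y=l\Delta$ with $l$ an integer. For $|x_i|\le R_0+1$, put
$$A_i=\{[\tau]=i,\ \tau'\le t_{i-2l}\},\qquad Y_i=\sum_{j=i-l}^{i-1}M_{i-l}^j-\frac{x_i^2-x_{i-l}^2}2 .$$
The events $A_i$ are disjoint, have total probability at least $2p_0$, and satisfy $A_i\in\mathcal F_{t_{i-2l}}$. On $A_i\cap\{Y_i<0\}$, stop at index $i-l$ instead of $i$. This defines a stopping index whose score exceeds $\Pi([\tau])$ by $\sum_iE[Y_i^-;A_i]$.

Let $\mu_i=E[Y_i\mid\mathcal F_{t_{i-2l}}]$. Up to $o(1)$, this equals
$$\lambda^{-1}E[Z_{t_i}-Z_{t_{i-l}}\mid\mathcal F_{t_{i-2l}}]-(x_i^2-x_{i-l}^2)/2.$$
Lemma 3.1(a) therefore gives $\sum_iE[|\mu_i|;A_i]\le C_0$ eventually, where $C_0$ depends on $R_0$ but not on $R$. By Markov's inequality, the events $A_i\cap\{\mu_i\le C_0/p_0\}$ have total probability at least $p_0$.

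Let $v_y^2$ be the conditional variance of $E[B_{2y}-B_y\mid\mathcal G_y]$ given $\mathcal G_0$. It is positive, because the kernel in (4.2) gives nonzero weight to the noise between times $0$ and $y$. By (4.7), with $\zeta$ standard normal,
$$\liminf\sum_iE[Y_i^-;A_i]\ge p_0\,E\big(C_0/p_0+v_y\zeta\big)^-=:\epsilon_0>0 .$$
The number $\epsilon_0$ does not depend on $R$. Lemma 4.2 gives $\limsup\Pi([\tau])\le\kappa-\epsilon_0$ along the subsequence, for every large $R$. This contradicts efficiency. ∎

## 5. Application to Tests on the Lévy Measure

We return to the hypotheses of [12]. Let $\nu$ be a Lévy measure on $(0,\infty)$ with $\int_1^\infty x\,\nu(dx)<\infty$, and let $a>0$. Under $P_0$, a stream has Lévy measure $\nu$ and diffusion coefficient $\sigma_0\ge0$. Under $P_1$, we add a drift $\mu t$ and an independent driftless subordinator with Lévy measure $ax\,\nu(dx)$. We require $\mu=0$ if $\sigma_0=0$. The alternative then has Lévy measure $(1+ax)\nu(dx)$.

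The laws are equivalent on finite intervals by [14, Theorem 33.1], since $\int(\sqrt{1+ax}-1)^2\nu(dx)<\infty$ and the remaining drift difference is carried by the Brownian part. Put $\ell(x)=\log(1+ax)$ and $\varsigma=\mu/\sigma_0$, with $\varsigma=0$ if $\mu=0$. Then
$$\psi(\xi)=\frac{\varsigma^2\xi^2}2+\int_0^\infty\big(1-e^{i\xi\ell(x)}+i\xi\ell(x)\big)(1+ax)^s\,\nu(dx).\tag{5.1}$$

**Theorem 5.1.** *In this model, let $\alpha\le\alpha_0$ and $N=K\alpha\to\infty$.*

*(a) If $\mu\ne0$, then (A) and (III) hold with $\beta=2$, for every $\nu$.*

*(b) If $\mu=0$ and (A) holds, then $S\asymp1/N$ if and only if*
$$\int_0^1\Big(\int_{(r,1]}x\,\nu(dx)\Big)^2dr<\infty .\tag{5.2}$$

*(c) Suppose that $\mu=0$ and that $\nu$ has a density asymptotic to $bx^{-1-\beta}$ at zero, where $b>0$ and $0\le\beta<2$. Then Theorems 4.4 and 4.5 apply, and*
$$S(K,\alpha)\asymp\begin{cases}N^{-1},&\beta<3/2,\\ N^{-1}\log N,&\beta=3/2,\\ N^{-2\beta/(4\beta-3)},&\beta>3/2.\end{cases}$$
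*A bounded number of stages attains the full saving asymptotically if and only if $\beta\le3/2$.*

*Proof.* (a) The integral in (5.1) is $o(\xi^2)$.

(b) For $y>0$, the number $1-e^{iy}+iy$ lies in the closed first quadrant and has modulus of order $\min(y^2,y)$. Write $\bar\nu(r)=\int_{(r,1]}x\,\nu(dx)$. For $\xi\ge1$, the jumps $x\le1$ contribute to (5.1) a term with modulus of order $\xi^2\int_0^{1/\xi}\bar\nu$. The other jumps contribute $O(\xi)$. Hence $\Lambda(0+)<\infty$ exactly when
$$\int_0^1\Big(\frac1r\int_0^r\bar\nu\Big)^2dr<\infty.$$
By monotonicity and Hardy's inequality, this integral lies between $\int_0^1\bar\nu^2$ and $4\int_0^1\bar\nu^2$. Now apply Corollary 3.3.

(c) Under $\tilde P$, the Lévy density of $u$ is asymptotic to $ba^\beta y^{-1-\beta}$ at zero. This gives (A). For $\beta<3/2$, condition (5.2) holds, so we are in case (I). For $\beta\ge3/2$, the identity
$$\int_0^\infty(e^{iy}-1-iy)\,y^{-1-\beta}dy=\Gamma(-\beta)e^{-i\pi\beta/2}$$
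gives (II) or (III), with $\gamma=ba^\beta\Gamma(-\beta)$ and $\vartheta=\pi(1-\beta/2)$. The orders follow from (4.1). ∎

The Barndorff-Nielsen and Shephard model [1], which motivates [12], is driven by a subordinator. Every subordinator satisfies (5.2), and the gamma and inverse Gaussian subordinators also satisfy (A). For such streams, with $\mu=0$,
$$S(K,\alpha)\sim\frac{\operatorname{Var}\mathcal Lg(X_{t_\alpha})}{2K\,|m'(t_\alpha)|\,m''(t_\alpha)} .$$
This saving is attained by one interim evaluation of a difference quotient for $\sum_k\mathcal Lg(X^k_t)$.

## 6. Conclusion

For independent Lévy streams satisfying (A), at sufficiently small error levels, the order of the time saved by sequential stopping is determined by the tolerated number of errors and the symbol of the generator. For power-law symbols, the index $3/2$ governs both the size of the saving and the form of an optimal test. Up to this index one interim look suffices. Beyond it the number of looks must grow, and the optimal constant comes from stopping a fractional Brownian motion against a parabola.

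Several questions remain. We have no closed form for $\kappa$ when $H<1$. For bounded $K\alpha$ we obtain only the order of the saving. Compound Poisson log-likelihood ratios and dependent streams are not covered, and streams with simultaneous jumps would be a natural next case.
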